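\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{xspace}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\garalgo{\textsc{GatherAndRoute}\xspace}
\def\gar{\textsc{GaR}\xspace}
\def\aafalgo{\textsc{AnchorAndFlow}\xspace}
\def\aaf{\textsc{AaF}\xspace}
\def\OPT{\mathrm{OPT}}
\DeclareMathOperator{\last}{last}
\DeclareMathOperator{\dv}{div}

\title{Total Arrival Time on Obstacle-Free Grids of Fixed Dimension:\\
Collisions Are Cheap, but Parked Robots Are Hard in 3D}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider labeled robots, at any density, on an obstacle-free grid $G=(V,E)$ of
fixed dimension $k\ge2$, with all sides at least $2$ and $|V|\ge6$. The robots
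move synchronously and may follow one another or rotate along cycles. Of them,
$r$ start away from their goals; the others are parked but may be moved. We
study the total arrival time, or sum of costs, which charges each robot until
its last move. Choose paths for the $r$ robots with no regard for collisions,
and charge every goal vertex the last time at which a path visits it. Our
polynomial time algorithm \aafalgo turns any such paths into a collision-free
plan whose total arrival time is $O(\log^5 r)$ times this charge. A factor
$\Omega(\log r)$ is sometimes necessary. This yields a worst case
$O(r^{1/2+\varepsilon})$-approximation for every fixed $\varepsilon>0$. For
$k\ge3$, we show that the exponent $1/2$ is optimal under the Strongish Planted
Clique Hypothesis. Also for $k\ge3$, every constant factor is NP-hard, and a
factor $2^{\log^{1-\varepsilon}|V|}$ is impossible unless NP has
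quasi-polynomial time algorithms. In contrast, the makespan admits a
constant-factor approximation in every fixed dimension.
\end{abstract}

\section{Introduction}\label{s:intro}
This paper concerns the total arrival time of labeled robots on a $k$
dimensional grid without obstacles. For the makespan, constant-factor
approximations were given by Demaine et al.\ \cite{demaine} for $k=2$ and by Yu
\cite{yu18} for every fixed $k$. Their plans may keep all robots moving until
the end. This can be very costly in total arrival time, because a robot pays
for all the time up to its last move, even if it started on its goal and only
stepped aside for another.

Call a robot \emph{active} if its start differs from its goal and \emph{parked}
otherwise, and let $r$ be the number of active robots. For fixed $k$ and
arbitrary robot density, we obtain the following.
\begin{itemize}
\item For $k\ge2$, collisions cost only a polylogarithmic factor. Let the active
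robots pass freely through all other robots, and charge each goal vertex the
last time it is visited. The least possible charge is a lower bound on the
optimum. \aafalgo (\aaf) converts any paths of charge $Z$ into a plan of total
arrival time $O(Z\log^5r)$ (Theorem~\ref{t:aaf}). A loss of $\Omega(\log r)$
cannot be avoided (Proposition~\ref{p:gap}).
\item For $k\ge2$ and fixed $\varepsilon>0$, the total arrival time has a
polynomial time $O(r^{1/2+\varepsilon})$-approximation
(Theorem~\ref{t:approx}). The ratio depends neither on the size of the grid nor
on the number of parked robots.
\item For $k\ge3$, there is no polynomial time $o(\sqrt r)$-approximation under
the Strongish Planted Clique Hypothesis. Moreover, every constant factor is
NP-hard, and a factor $2^{\log^{1-\varepsilon}|V|}$ is impossible unless NP has
quasi-polynomial time algorithms (Theorem~\ref{t:hard}). We prove no hardness
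for $k=2$.
\item Two of the tools may have other uses:
\begin{itemize}
\item a routing subroutine that disturbs, up to a logarithmic factor, only as
many robots as stand on the given routes, however congested those routes are
(Theorem~\ref{t:gar});
\item a one-way valve made only of parked robots, which lets an undirected grid
express directed network design (Proposition~\ref{p:reduction}).
\end{itemize}
\end{itemize}

For planners in warehouses and similar systems, these results locate the
difficulty. Up to polylogarithmic factors, it lies entirely in deciding which
goal vertices to pass through, and how late. Queues, crossings and head-on
encounters can always be resolved afterwards. In particular, if the goals leave
lanes open for paths of nearly shortest length, \aaf is a polylogarithmic
approximation.

\textbf{Related work}.
Makespan and sum of costs are the two standard objectives of multi-agent path
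finding \cite{stern}. Exact minimization of the sum of costs is NP-hard on
planar graphs \cite{yu16} and on grids with holes \cite{banfi,geft}. The
requirement that robots stay on their goals is a recognized source of
difficulty. It causes the target conflicts of search-based solvers \cite{li},
and it makes even the unlabeled problem NP-hard \cite{ma}. Polynomial time
guarantees mainly concern the makespan, in the worst case \cite{demaine,yu18},
on random instances \cite{yu17,guo}, or on special graph classes
\cite{mcmanamon}. For the sum of costs on obstacle-free grids, we know of no
earlier nontrivial worst case ratio at arbitrary density, and of no earlier
inapproximability result.

We use several existing ideas. Partitioning the grid into cells and decomposing
the circulation between them comes from \cite{demaine,yu18};
Lemma~\ref{l:hop} is the \textsc{PartitionAndFlow} algorithm of \cite{yu18} at
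constant scale, adapted to vacancies. Ball growing goes back to Awerbuch
\cite{awerbuch}, and cutting a tree into bundles that pay for their own
connection is standard in capacitated network design \cite{hassin}. The paths
are chosen by the junction tree method of Chekuri et al.\ \cite{cegs}. Our
lower bounds start from the layered networks used for directed Steiner problems
by Dodis and Khanna \cite{dodis}. The $o(\sqrt r)$ bound parallels that of
Manurangsi et al.\ \cite{mrs} for the directed Steiner network problem.

\textbf{Organization}.
Section~\ref{s:prelim} defines the problem and its relaxation.
Section~\ref{s:gar} develops the routing subroutine. Section~\ref{s:sketch}
outlines \aaf, and Section~\ref{s:details} supplies the details and the
approximation algorithm. Section~\ref{s:hard} proves the lower bounds, and
Section~\ref{s:discussion} discusses what remains open.

\section{Preliminaries}\label{s:prelim}
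Throughout, $G=(V,E)$ is an $m_1\times\dots\times m_k$ grid with
$m_1\ge\dots\ge m_k\ge2$ and $|V|\ge6$, and $d(\cdot,\cdot)$ is its distance.
The dimension $k\ge2$ is fixed, and hidden constants may depend on it. A vertex
set is \emph{connected} if it induces a connected subgraph.

A \emph{configuration} is an injective map from the robots to $V$. In one
\emph{move}, each robot stays or steps to an adjacent vertex. The result must be
a configuration, and no two robots may cross an edge in opposite directions.
Robot $i$ has a start $s_i$ and a goal $g_i$, which form configurations $X_I$
and $X_G$. A \emph{plan} is a sequence of moves from $X_I$ to $X_G$. The
\emph{arrival time} of a robot is the first time from which it remains on its
goal. The \emph{cost} of a plan is the sum of the arrival times of all robots,
and $\OPT$ is the least cost.

A sequence of moves can be reversed, and it stays valid when robots are
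deleted. We may therefore fill empty vertices with \emph{dummies} when
convenient. We assume $r\ge1$ and write $\log r$ for $\log_2(2r)$. All
constructions in Sections~\ref{s:gar}--\ref{s:details} take time polynomial in
$|V|$.

A \emph{path system} gives each active robot $i$ a simple path
$P_i=(p_i(0),\dots,p_i(T_i))$ from $s_i$ to $g_i$. The paths are otherwise
unconstrained. Let $\Gamma$ be the set of goals of all robots, parked ones
included. Let $\last(v)$ be the largest $t$ with $p_i(t)=v$ for some $i$, or
$0$ if there is none. The \emph{charge} of the system is
\[
Z=\sum_{v\in\Gamma}\last(v),
\]
and $Z^*$ denotes the least charge.

\begin{lemma}\label{l:relax}
From a plan of cost $c$ one can compute a path system of charge at most $c$. In
particular, $Z^*\le\OPT$.
\end{lemma}
\begin{proof}
Erase waits and loops from the trajectories of the active robots. Suppose that
$p_i(t)=g_j$. If $i=j$, then $t$ is at most the arrival time of $j$. Otherwise
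the plan has $i$ on $g_j$ at some time at least $t$, and $j$ arrives later than
that.
\end{proof}

For an integer $L\ge1$, cut each side of $G$ into intervals of length $L$, with
the last interval absorbing the remainder. Sides shorter than $2L$ stay uncut.
The resulting boxes are the \emph{cells of scale $L$}. Two cells are
\emph{neighbors} if their indices differ by at most one in every coordinate.
For a cell $Q$, let $o(Q)$ be its least corner and $Q^+$ its union with its
neighbors. A \emph{row} of a box is a line in the first direction. The
following properties are immediate, the last one by cutting up the Euler tour
of a spanning tree.
\begin{itemize}
\item[(C1)] With $\nu=\prod_i\min(m_i,L)$, we have $\nu\le|Q|\le2^k\nu$. If
there is more than one cell, the rows of each cell have length in $[L,2L)$, and
$\nu\ge L$.
\item[(C2)] Vertices at distance at most $L$ lie in equal or neighboring cells.
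At most $2kd|Q|/L$ vertices of $Q$ are within distance $d$ of another cell.
\item[(C3)] A connected set of $N$ vertices is a union of $O(1+N/L)$ connected
sets of at most $L$ vertices each. Hence it meets $O(1+N/L)$ cells.
\end{itemize}
We also use five standard facts.
\begin{itemize}
\item[(F1)] Two adjacent robots can be exchanged in $O(1)$ moves inside a
$3\times2$ grid, with all other robots restored \cite{yulavalle,yu18}. Every
edge of $G$ lies in a subgraph isomorphic to this grid.
\item[(F2)] A permutation is a product of two involutions that preserve each of
its cycles, fixed points included.
\item[(F3)] A list of $\ell$ items can be permuted arbitrarily by $\ell$ rounds
of disjoint adjacent transpositions. A permutation of a $j$ dimensional box is
a product of $2j-1$ permutations, each preserving all lines of one direction
\cite{acg,baumslag}.
\item[(F4)] If every node of a directed multigraph has equal in-degree and
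out-degree, at most $\lambda$, then the arcs split into $\lambda$ \emph{unit
circulations}. Each is a possibly empty union of vertex-disjoint directed
cycles \cite{yu18}.
\item[(F5)] Suppose that each vertex occurs at most $b$ times in a family of
walks. Cut each walk into blocks of $b$ consecutive positions, dropping the
remainder. By Hall's theorem the blocks have distinct representative vertices,
which we call \emph{slots}.
\end{itemize}

\section{A Routing Subroutine That Disturbs Few Robots}\label{s:gar}
A \emph{change} is a pair of configurations $X\to X'$. Robot $i$ is
\emph{displaced} if $X(i)\ne X'(i)$. The \emph{displacement} of the change is
$\max_i d(X(i),X'(i))$, and its \emph{support} consists of the old and new
positions of the displaced robots. A permutation of $V$ acts on any
configuration as a change. This section constructs the subroutine \garalgo
(\gar), which has the following guarantee.

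\begin{theorem}[\gar]\label{t:gar}
In a change $X\to X'$, let each displaced robot be given a walk of length at
most $\ell$ from its old to its new position. Suppose that at most $N$ robots of
$X$ stand on these walks, and that all but at most $r$ of the walks lie in one
set of at most $N$ vertices. Then the change can be carried out in
$O(\ell\log^2r)$ moves, during which only $O(N\log r)$ robots move.
\end{theorem}

\subsection{Hops}
A \emph{hop} is a change of displacement $O(1)$. The \emph{area} of a sequence
of hops is the size of the union of their supports.

Given a change of displacement at most $d\le L$ and the cells of scale $L$, we
\emph{complete} the change to a permutation of $V$ as follows. Put a dummy on
each empty vertex. Dummies on vertices that remain empty stay there. Match the
other dummies to the vertices that become empty, within their own cells as far
as possible. A \emph{crosser} is a robot or dummy whose target is in another
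cell. Dummy crossers may have distant targets. However, they leave a cell only
to offset a net inflow of robots, and enter it only to offset a net outflow.
By (C2), the number $n_Q$ of crossers leaving $Q$, which is also the number
entering it, satisfies
\begin{equation}\label{e:cross}
n_Q\le2kd|Q|/L .
\end{equation}

\begin{lemma}[Hop Simulation]\label{l:hop}
A hop can be carried out in $O(1)$ moves that involve only vertices within
distance $O(1)$ of its support. Hence $T$ hops of area $N$ take $O(T)$ moves,
during which $O(N)$ robots move.
\end{lemma}
\begin{proof}
Call a permutation \emph{local} if each of its cycles has diameter $O(1)$. By
(F1), each such cycle takes $O(1)$ moves in a bounded region. Each region meets
$O(1)$ others, so a greedy coloring proves the lemma for local permutations.

For a general hop, take $L$ to be a large constant and complete the hop. For
each real crosser, choose a shortest sequence $Q_0,\dots,Q_l$ of cells from its
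position to its target, with consecutive cells sharing a face. In each of
$Q_1,\dots,Q_{l-1}$ choose a non-crosser as a helper, and treat it as a real
robot from now on. By \eqref{e:cross} and (C1), all helpers can be distinct if
$L$ is large. Move the crosser to the place of its helper in $Q_{l-1}$, and move
the helper in each $Q_j$ to the place vacated in $Q_{j-1}$. Every real robot now
needs to cross at most one face. Next, exchange pairs of robots that need to
cross the same face in opposite directions. Both steps are local.

Draw an arc between cells for each remaining crosser. By (F4), the arcs form
$O(1)$ unit circulations, which we process in turn. Deleting the dummy arcs of a
unit circulation leaves disjoint paths, and cycles of length at least four.
Lift them to $G$ by joining the corners $o(Q)$ of consecutive cells with
straight segments. The lifts are vertex-disjoint, and each arc corresponds to
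exactly one edge between different cells.

By transpositions inside cells, bring each robot of the circulation to the tail
of its edge. In the last cell of each path, bring the departing dummy to the end
of the lifted path. Now advance all lifted paths and cycles in one move. Exactly
the intended robots change cells, and the vacancy that appears at the start of
each path serves as the arriving dummy. After all circulations, a local
permutation inside the cells finishes the hop. Only cells that meet the
support, and their neighbors, were involved.
\end{proof}

\subsection{Involutions}
\begin{lemma}\label{l:share}
Let $C_1,\dots,C_q$ be connected sets of $O(\ell)$ vertices each, with every
vertex in $O(1)$ of them. An involution, each of whose transpositions lies
inside some $C_j$, takes $O(\ell)$ hops supported in $\bigcup_jC_j$.
\end{lemma}
\begin{proof}
Take an Euler tour of a spanning tree of each $C_j$, and choose slots by (F5)
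with $b=O(1)$. Color the slots along each tour cyclically with three colors.
Assign each transposition to a set $C_j$ containing it, and to a color that
neither of its endpoints has.

Process the colors in turn. For each tour, list in tour order its slots of the
current color and the endpoints of its transpositions of that color. The lists
are disjoint, and consecutive entries are within distance $4b$. By (F3),
$O(\ell)$ hops permute all the lists as required.
\end{proof}

\begin{lemma}[Wires]\label{l:wire}
Let $B$ be a box with sides $a_1,\dots,a_k$, where $a_i\le6a_1$ for all $i$.
Let pairs of vertices of $B$ be given, with $O(1)$ endpoints on each row,
counted with multiplicity. The pairs can be joined by walks in $B$ of length
$O(a_1)$ that together visit each vertex $O(1)$ times.
\end{lemma}
\begin{proof}
Split the pairs into $O(1)$ families, each inducing a partial permutation of
the rows. Extend such a partial permutation to a permutation of the
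$(k-1)$ dimensional cross-section, and factor it by (F3).

Suppose that a factor of direction $i$ takes row $y=(y_2,\dots,y_k)$ to row
$y'$. The walk currently on row $y$ follows it to first coordinate
$1+(y_i\bmod a_1)$ and then goes straight to row $y'$. For each factor, a row
carries at most one walk and a line of direction $i$ at most six. Each walk
finishes along the row of its endpoint.
\end{proof}

\begin{lemma}\label{l:inv}
Let an involution of displacement $O(\ell)$ have its support covered by $q$
connected sets of $O(\ell)$ vertices each. Then it takes $O(\ell)$ hops of area
$O(q\ell)$.
\end{lemma}
\begin{proof}
We first prove a claim. \emph{Let $B$ be a box with longest side $a$, containing
a tree $Y$ with $N$ vertices. Any permutation $\rho$ supported on $Y$ takes
$O(a)$ hops in $B$ of area $O(N+a)$.}

Take the rows along the longest side. If $|B|\le6N+a$, apply (F3) to $B$.
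Otherwise, by repeatedly halving the other sides, find a sub-box $B'$ made of at
least $6N/a+1$ and at most $O(N/a+1)$ full rows. Fewer than $2N/a$ rows have
more than $a/2$ vertices in $Y$. Cut an Euler tour of $Y$ into at most $4N/a+1$
segments of $\lceil a/2\rceil$ positions, the last possibly shorter. Each
segment can thus receive a private row of $B'$ with at least $\lceil a/2\rceil$
vertices outside $Y$.

A row of $B$ contains at most $(2k+1)a$ positions of the tour, so any $j$ full
segments meet at least $j/(4k+2)$ rows. By Hall's theorem, we can choose one
vertex in each segment so that each row contains $O(1)$ choices. Join these
vertices to the private rows by Lemma~\ref{l:wire}.

Let $\gamma$ exchange each vertex of $Y$ with a distinct vertex outside $Y$, on
the private row of the first segment containing it. Lemma~\ref{l:share} applies
to $\gamma$, with each $C_j$ made of a segment, its wire and its private row.
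The permutation $\gamma\rho\gamma$ is supported in $B'$, where (F3) applies.
Since $\rho=\gamma(\gamma\rho\gamma)\gamma$, the claim follows.

For the lemma, use cells whose scale is a large constant times $\ell$. Assign
each transposition to the cell $Q$ of one endpoint, together with a covering set
for each of its two endpoints. These sets lie in $Q^+$, and each set is assigned
to $O(1)$ cells. If $Q$ receives $q_Q\ge1$ sets, joining them to $o(Q)$ gives a
tree in $Q^+$ with $O(q_Q\ell)$ vertices. Apply the claim to the boxes $Q^+$ in
$3^k$ rounds of pairwise disjoint boxes.
\end{proof}

\subsection{Routing in a Small Set}
Involutions cannot produce a net flow between cells. We obtain such flows from
conveyors whose total size is proportional to the set being served.

\begin{proposition}[Compact Routing]\label{p:compact}
Let a change have displacement at most $d$, where $d\ge1$ is an integer. Suppose
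that the old and new positions of each displaced robot lie in one component of
$G[A]$. Then the change takes $O(d)$ hops of area $O(|A|)$.
\end{proposition}
\begin{proof}
On each component with at most $d$ vertices, extend the change to a permutation
of the component, and apply (F2) and Lemma~\ref{l:share}. By (C3), the other
components are covered by $q=O(|A|/d)$ connected sets of at most $d$ vertices.

Put $\lambda=4kd$ and $L=b\lambda$, for a constant $b$ chosen below. Complete the
remaining change at scale $L$. If there is only one cell, (F2) and
Lemma~\ref{l:inv} finish the proof. Otherwise, by \eqref{e:cross} and (C1),
$n_Q$ is at most $\lambda$ times the number of rows of $Q$.

\emph{Ports.} Order the real crossers by origin cell and then by target cell,
and put the dummy crossers last. For each cell $Q$, this orders both the
crossers leaving it and those entering it. Cut both lists into consecutive
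groups of $\lambda$, the last possibly smaller. The two $j$-th groups form a
\emph{port}, located at the first vertex of the $j$-th row of $Q$. There are
$\sum_Q\lceil n_Q/\lambda\rceil=O(q)$ ports.

Each crosser is now an arc between two ports. By (F4), these arcs split into
$\lambda$ unit circulations. The real crossers from $Q$ to $Q'$ are consecutive
in both lists that contain them. Hence each port shares real arcs with only
$O(1)$ other ports.

\emph{Wires.} Build one wire for each ordered pair of ports joined by a real
arc. Build one more, a \emph{drain}, for each port that dummies leave. Every
wire first runs along the row of its port, to the end of the cell and back. A
drain stops there. The other wires from $Q$ continue to their target ports by
Lemma~\ref{l:wire} in $Q^+$.

Each vertex occurs $O(1)$ times on the wires, and the wires meeting a cell $Q$
have $O(|Q|)$ positions in total. Neither constant depends on $L$. Choose $b$ so
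that these two quantities are at most $b$ and $b|Q|/2$, and take slots by (F5).
Every wire has at least $L/b=\lambda$ slots. The wires meeting $Q$ have at most
$|Q|/2$ slots in total.

We can therefore give each slot of a wire from $Q$ a distinct \emph{partner} in
$Q$ that is not a slot. Use the lexicographically first available vertices. Let
$\omega$ be the involution exchanging slots with their partners.

\emph{Execution.} Perform the following steps.
\begin{enumerate}
\item Permute within cells and then apply $\omega$, so that the crossers of each
wire fill its last slots. Crossers of earlier unit circulations are placed
nearer to the end.
\item For each unit circulation in turn, advance the wire of each of its arcs by
one slot. The crosser leaving the last slot takes the first slot on the wire of
the next arc of its cycle.
\item Apply $\omega$, and then permute within cells to the targets.
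\end{enumerate}
Each round of step 2 is a hop. Indeed, real robots travel at most $3b$, and the
jump of a dummy crosser moves no robot. A crosser that has changed wires
advances at most $\lambda-1$ further slots, so it stays on a wire from its target
cell. Nothing else changes wires. After the second application of $\omega$,
every robot is thus in its target cell, as step 3 requires.

\emph{Area.} All these permutations can be supported on the remaining support,
the slots and the partners. The slots lie on $O(q)$ wires of length $O(d)$. The
partners lie in lexicographic initial segments of $O(q)$ cells. These segments
are connected and consist only of partners and slots, so their total size is
$O(qd)$. Everything is therefore covered by $O(q)$ connected sets of $O(d)$
vertices. By (F2) and Lemma~\ref{l:inv}, steps 1 and 3 take $O(d)$ hops of area
$O(qd)=O(|A|)$. The same bounds hold for step 2.
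\end{proof}

\subsection{Routing through Empty Space}
The walks in Theorem~\ref{t:gar} may be long and almost empty. We cannot apply
Proposition~\ref{p:compact} to their union, since a hop inside an empty corridor
may disturb the robots that line it.

\begin{proof}[Proof of Theorem~\ref{t:gar}]
Call a vertex on the walks \emph{spare} if it is empty in both $X$ and $X'$. At
most $2N$ vertices on the walks are not spare. Take the at most $r$ exceptional
walks in turn, and give each a private spare vertex on it, its \emph{stopover},
if one is left. A walk that gets none consists of non-spare vertices and
stopovers. So all walks without a stopover lie in a set of at most $4N$
vertices.

We first send the robots with stopovers to their stopovers. We then send all
other displaced robots to their targets by Proposition~\ref{p:compact}. Finally
we send the first robots on to their targets. In the first and last phases, at
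most $r$ robots go to distinct empty vertices, so they can be handled in
arbitrary batches. Between batches, at most $N$ robots stand on the walks.

\emph{Choosing a batch.} Form the intersection graph of the walks that remain in
the phase. Grow a ball around any node until the next ball is at most twice as
large. Its radius is at most $\log_2r$. Keep this ball, delete the next ball from
the graph, and repeat. At least half of the walks are kept, so $O(\log r)$
batches suffice. Walks in different kept balls are vertex-disjoint. The walks of
one ball have a common spanning tree of depth at most
$H=\lceil\ell\log r\rceil$.

It remains to carry out a batch $Y\to Y'$ in $O(H)$ moves with $O(N)$ moving
robots. Mark the at most $2N$ tree vertices that are occupied in $Y$ or $Y'$.
Repeatedly cut off a minimal rooted subtree with at least $H$ marks. Since
degrees are at most $2k$, this divides each tree into \emph{pieces} with $O(H)$
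marks each. Every piece not containing the root of its tree has at least $H$
marks.

\emph{Gathering.} In each piece, number all robots by nondecreasing depth. Robot
$j$ starts at time $j$ and walks toward the root of the piece. It stops at that
root, or just below a robot that has stopped. Robots in motion have distinct
depths, and a robot that has not started is never an ancestor of one in motion.
So no collision occurs. After $O(H)$ moves, the robots of each nonempty piece
occupy a connected set containing its root. No robot outside the trees has
moved.

Let $\hat Y$ and $\hat Y'$ result from gathering $Y$ and $Y'$. Let $A$ consist of
the tree vertices occupied in $\hat Y$ or $\hat Y'$, and of the tree paths from
the roots of the pieces to the roots of their trees. Each nontrivial path is
paid for by the $H$ marks of its piece, so $|A|=O(N)$. The part of $A$ in each
tree is connected, and no robot changes trees. Hence
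Proposition~\ref{p:compact} applies to $\hat Y\to\hat Y'$ with $d=2H$. Reversing
the gathering of $Y'$ completes the batch. Lemma~\ref{l:hop} converts all hops
into moves.
\end{proof}

\section{From Paths to Plans: A Solution Sketch}\label{s:sketch}
\subsection{The Difficulty}
A path system ignores the fact that robots in transit take up space. A robot
standing on the goal of another keeps that robot from finishing. The second
robot has to stand somewhere too, and so on. This effect alone can cost more
than a constant factor.

\begin{proposition}\label{p:gap}
There are instances with $k=2$ and arbitrarily large $r$ for which
$\OPT=\Omega(Z^*\log r)$.
\end{proposition}
\begin{proof}
Fill an $m\times m$ grid, and shift each row cyclically one step to the right.
Then $r=m^2$. Route the $m$ robots of the last column along that column, the
first row and the first column. Let all other robots step directly to their
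goals. The charge is $O(m^2)$.

In any plan, the horizontal offsets of the goals from the current positions sum
to zero. At a time $t\le m/2-1$, each of the $m$ robots from the last column has
offset at most $-m/2$. Every other robot has offset at most $t+1$. Hence at least
$m^2/(2(t+1))$ robots are off their goals. Summing over $t$ gives cost
$\Omega(m^2\log m)$.
\end{proof}

\subsection{Sketch of \aafalgo}
\aaf works at times $t=1,2,4,\dots$ of the path system. The \emph{anchor} of a
robot is its position in the path system at time $t$. Anchors may coincide, so
we construct a true configuration $X_t$ near them, a \emph{checkpoint}, in which
few robots are off their anchors. \gar then leads from each checkpoint to the
next (Algorithm~\ref{a:aaf}).

To construct $X_t$, we must find room for every robot in transit. Room can come
from ahead on its path, through vertices that the charge has already paid for.
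It can also come from behind, where the robot left a vacancy. We use the room
ahead when the grid has the capacity to deliver it by time $t$. Where capacity
is lacking, the robots are numerous enough to pay for a shared connection to the
room behind. The resulting flow is then rounded, so that outside the region
already paid for it travels in bundles of $t$ units.

\begin{algorithm}[ht]
\KwIn{an instance $(G,X_I,X_G)$ and a path system $(P_i)$}
\KwOut{a plan}
$X\leftarrow X_I$\;
\For{$t=1,2,4,\dots$, up to the first power of two that is at least $\max_iT_i$}{
compute the checkpoint $X_t$ (Lemma~\ref{l:check})\;
append the moves of \gar for $X\to X_t$, and set $X\leftarrow X_t$\;
}
\caption{\aafalgo}\label{a:aaf}
\end{algorithm}

\section{\aafalgo: the Details}\label{s:details}
\begin{theorem}[\aaf]\label{t:aaf}
Fix $k\ge2$. Given an instance with $r$ active robots and a path system of charge
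$Z$, a plan of cost $O(Z\log^5r)$ can be computed in polynomial time. Hence
$Z^*\le\OPT\le O(\log^5r)\,Z^*$.
\end{theorem}

Put $D=\sum_iT_i$, so that $D\le Z$. For a power of two $t$, define
\[
N_t=|\{v\in\Gamma:\last(v)\ge t\}|,\qquad
W_t=\begin{cases}N_t+(D/t)\log r,&t\le r,\\ N_t,&t>r.\end{cases}
\]
The sequence $W_t$ is nonincreasing. Summing over powers of two gives
\begin{equation}\label{e:budget}
\sum_t tW_t\le2Z+D\log^2r=O(Z\log^2r).
\end{equation}
At time $t$, an active robot is \emph{late} if $T_i>t$, and its anchor is
$a_i=p_i(t)$. All other robots are \emph{settled} and have their goals as
anchors. At most $N_t$ robots are late.

\subsection{Checkpoints}
\begin{lemma}[Checkpoints]\label{l:check}
For each power of two $t$, one can compute a configuration $X_t$ and a set $A_t$
of $O(W_t)$ vertices with the following property. Every robot that is not on its
anchor is joined to it by a path of length $O(t)$ inside $A_t$. If no robot is
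late, then $X_t=X_G$.
\end{lemma}
\begin{proof}
Assume that some robot is late. Use cells of scale $L=Kt$, where $K$ is a large
constant, and let $\nu$ be as in (C1). A \emph{flow} is an antisymmetric integer
function on pairs of neighboring cells. Its divergence $\dv$ is outflow minus
inflow, and $\|\cdot\|_1$ is the sum of its absolute values over edges. If there
is only one cell, all flows vanish. Otherwise $t\le\nu/K$. In every bound
$O(\nu/K)$ below, the hidden constant is independent of $K$.

\emph{Step 1: heads and bays.} For a late robot $i$, start a sequence with
$a_i,s_i$. As long as its last vertex is the goal of a settled robot $j$, append
$s_j$. Starts are distinct and goals are distinct, so the robots encountered
could repeat only by returning to $i$, which is not settled. The sequence
therefore ends, at a vertex $h_i$ that we call the \emph{head} of $i$. Different
sequences use different robots, all of them active. In particular, the heads are
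distinct. Consecutive vertices of a sequence are within distance $t$.

Next take the late robots in turn. The \emph{bay} $b_i$ is the first vertex among
$p_i(t),p_i(t+1),\dots$ that is not a goal, a head or an earlier bay. If there is
none, let $b_i=g_i$. The bays are distinct, and no head or bay is the goal of a
settled robot. Let $F_0$ be the union of the parts of the paths $P_i$ from $a_i$
to $b_i$. Each vertex of $F_0$ is a head, a bay, or a goal $v$ with
$\last(v)\ge t$. Hence $|F_0|\le3N_t$.

\emph{Step 2: a flow of small load.} We find distinct vertices $c_i$ for the late
robots, none the goal of a settled robot, together with a set $F$ and a flow
$f$, such that:
\begin{itemize}
\item[(a)] $a_i$ and $c_i$ lie in one component of $G[F]$;
\item[(b)] $\dv f(Q)=|\{i:a_i\in Q\}|-|\{i:c_i\in Q\}|$, counting late robots;
\item[(c)] $|f|=O(\nu/K)$ on every edge, and $|F|+\|f\|_1=O(W_t)$.
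\end{itemize}

If $t>r$, take $c_i=b_i$ and $F=F_0$. For each $i$, send one unit through the
cells visited by $P_i$ from $a_i$ to $b_i$, erasing loops. Each edge carries at
most $r<t$ units. By (C3), $\|f\|_1=O(N_t+r|F_0|/t)=O(N_t)$.

Now let $t\le r$. For each $i$, first send one unit from the cell of $a_i$ to the
cell of $h_i$, following the sequence of Step 1 and erasing loops. Whenever a
unit enters a cell, it does so at a start that is within distance $t$ of another
cell. Each start is used once, so by (C2) the load is $O(\nu/K)$. By (C3), these
units have total norm $O(D/t)$.

The arcs $h_i\to b_i$ form vertex-disjoint directed paths and cycles. For each of
these paths, record the pair $(h,b)$ of its first and last vertices. There are at
most $r$ pairs, and their distances sum to at most $D$. Replacing $h$ by $b$ for
every pair turns the set of heads into the set of bays. Begin with $c_i=b_i$ and
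$F=F_0$, and treat each pair in one of two ways.
\begin{itemize}
\item To \emph{route} the pair, add to $f$ one unit through the cells of a
shortest path from $h$ to $b$.
\item To \emph{link} the pair, add to $F$ a connected set containing $h$ and $b$,
and set $c_i=h$ for the robot with $b_i=b$.
\end{itemize}
Any choice gives (a) and (b), and routing adds $O(N_t+D/t)$ to $\|f\|_1$. We
choose as follows to obtain (c).

Route the pairs with $d(h,b)\le t$. Their vertices $h$ are distinct, so by (C2)
they add load $O(\nu/K)$. Of the rest, link those with $d(h,b)\le D/(rt)$ by
shortest paths, using $O(D/t)$ vertices in total. Since $t\le r$, the remaining
distances fall into $O(\log r)$ classes $(T/2,T]$, with $T>t$ a power of two.

For each class, consider the cells $C$ of scale $T$. Let $n_C$ count the pairs of
the class with $h\in C$. If $n_C<K^{-k-1}\nu/\log r$, route these pairs. A cell
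of scale $L$ is within distance $T$ of $O(K^k)$ cells $C$, so all classes together
add load $O(\nu/K)$.

Otherwise, link these pairs through one common set. Cut $C^+$ into boxes with
sides at most $T/t$. At most $\prod_j\min(m_j,6t)=O(\nu)$ boxes are needed.
Connect their corners by a tree, and connect each endpoint to the corner of its
box. This uses
\[
O\bigl((\nu+n_C)T/t\bigr)=O\bigl(n_C(T/t)\log r\bigr)
\]
vertices. The total over all classes and cells is $O((D/t)\log r)$, which proves
(c).

\emph{Step 3: small components.} If the component of $a_i$ in $G[F]$ has fewer
than $t$ vertices, place robot $i$ on $c_i$. If $a_i$ and $c_i$ are in different
cells, also subtract from $f$ one unit from the first cell to the second. The
$c_i$ are distinct, so (C2) shows that (c) still holds.

Call the other late robots \emph{unplaced}, and let $S$ be the set of their
vertices $c_i$. Now (b) holds for the unplaced robots. Let $F'$ be the union of
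the components of $G[F]$ with at least $t$ vertices. By (C3), $F'$ is a union of
$O(W_t/t)$ connected sets of at most $t$ vertices, and it meets $O(W_t/t)$ cells.

\emph{Step 4: rounding.} Sending a unit from $a_i$ to $c_i$ inside $F'$, for each
unplaced robot, induces a flow with the same divergence as $f$. This flow uses
$O(W_t/t)$ edges. Reduce its values modulo $t$ to get a flow $y$ with $|y|<t$ and
$\|y\|_1=O(W_t)$.

The fractional flow $(f-y)/t$ has integer divergence. The absolute value is
linear between consecutive integers. So, by the integrality of minimum cost
flows, we can round each value up or down to get a flow $u$ with the same
divergence and with $\|u\|_1\le\|f-y\|_1/t$. Put $f'=y+tu$. Then
\[
\dv f'=\dv f,\qquad |f'-f|<t\ \text{ on every edge},\qquad \|f'\|_1=O(W_t),
\]
and $f'$ uses $O(W_t/t)$ edges. Its load is $O(\nu/K)$. Fix $K$ so large that the
inflow $I(Q)$ of $f'$ is at most $|Q|$ for every cell.

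\emph{Step 5: placement.} Put the settled robots on their goals, and put dummies
on all vertices outside $S$ that are still empty. The \emph{pool} of $Q$ consists
of its first $I(Q)$ vertices in lexicographic order. Let $M$ be the union of $S$
and the pools.

Pick up the occupants of $M\setminus S$, and count each unplaced robot as being
picked up at its anchor. By (b), the number of items picked up in $Q$ is
\[
|M\cap Q|+\dv f'(Q)\ \ge\ I(Q)+\dv f'(Q),
\]
and the right side is the outflow of $f'$ at $Q$. We can therefore send items to
neighboring cells as $f'$ prescribes, sending each item at most once. Every cell
then holds exactly $|M\cap Q|$ items. Put them down on $M\cap Q$ and delete the
dummies. This is $X_t$.

Let $A_t$ consist of $F$, the pools, and the following paths of length $O(t)$.
Join each of the $O(W_t/t)$ connected sets forming $F'$ to the corner of every
cell it meets. Also join $o(Q)$ to $o(Q')$ for each edge used by $f'$. Then
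$|A_t|=O(W_t)$.

Every vertex of $F'$ or of a pool reaches the corner of its cell within $O(t)$
steps inside $A_t$. Hence each item is joined inside $A_t$, by a path of length
$O(t)$, to the place where it was picked up. That place is its anchor, unless the
item is a robot from Step 3. Each robot from Step 3 has a path of length less
than $t$ inside $F$ from $c_i$ to its anchor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:aaf}]
Consider the change $X_t\to X_{2t}$. Give each displaced robot the following
walk. It goes inside $A_t$ to its anchor at time $t$, then along $P_i$ to its
anchor at time $2t$, and then inside $A_{2t}$ to its new position. Any of the
three parts may be absent, and the total length is $O(t)$.

Only the at most $r$ robots that are late at time $t$ have a middle part. All
other walks lie in $A_t\cup A_{2t}$. A robot of $X_t$ that stands on a walk, but
outside this set, is on its anchor. It is either late, or settled on a goal $v$
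with $\last(v)\ge t$. There are at most $2N_t$ such robots. So
Theorem~\ref{t:gar} applies with $\ell=O(t)$ and $N=O(W_t)$.

For $X_I\to X_1$, the walks lie in $A_1$ together with the starts and anchors of
the active robots. As $r\le N_1$, the theorem applies with $\ell=O(1)$ and
$N=O(W_1)$.

The durations grow geometrically, so $X_{2t}$ is reached by time $O(t\log^2r)$.
Charge each robot to the last change during which it moves. By
\eqref{e:budget}, the cost is at most
\[
\sum_tO(t\log^2r)\cdot O(W_t\log r)=O(Z\log^5r).\qedhere
\]
\end{proof}

\subsection{Choosing the Paths}
Consider a digraph with nonnegative arc costs and $r$ source--sink pairs. A
\emph{junction tree} consists of an in-tree and an out-tree with a common root.
It \emph{serves} a pair if the source is in the in-tree and the sink is in the
out-tree. Its \emph{density} is its cost divided by the number of pairs served.
For each fixed $\varepsilon>0$, a junction tree whose density is within a factor
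$O(r^\varepsilon)$ of the least can be found in polynomial time \cite{cegs}.

\begin{theorem}\label{t:approx}
For fixed $k\ge2$ and $\varepsilon>0$, a plan of cost
$O(r^{1/2+\varepsilon})\,\OPT$ can be computed in polynomial time.
\end{theorem}
\begin{proof}
Form a digraph on the nodes $(v,t)$ with $0\le t\le2|V|$. Waiting arcs
$(v,t)\to(v,t+1)$ are free. For adjacent $u$ and $v$, the arc $(u,t-1)\to(v,t)$
costs $t$ if $v\in\Gamma$ and is free otherwise. Active robot $i$ gives the pair
$(s_i,0),(g_i,2|V|)$.

A subgraph of cost $c$ that connects all pairs yields, after erasing waits and
loops, a path system of charge at most $c$. Indeed, if $v\in\Gamma$ and
$\last(v)>0$, then some arc into a copy of $v$ costs at least $\last(v)$.

We claim that any $r'$ of the pairs admit a junction tree of density
$O(Z^*/\sqrt{r'})$. Take their paths in a system of charge $Z^*$. Say that a visit
at a time in $[2^j,2^{j+1})$ has class $j$.

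Suppose first that every vertex has fewer than $\sqrt{r'}$ visits of each class.
Then the individual costs of the paths sum to at most $4\sqrt{r'}Z^*$, and the
cheapest path is the required tree.

Otherwise, at least $\sqrt{r'}$ paths visit a vertex $v$ in one class $j$. Split
them at $v$, and take $(v,2^{j+1})$ as the root. For each vertex $u\ne v$ on the
prefixes, keep one latest arc by which a prefix leaves $u$. With waiting arcs,
these lead from all the sources to the root. At most $2k$ kept arcs enter the
copies of any one vertex, so they cost at most $2kZ^*$. Next, delay the suffixes
so that they start at the root, which at most doubles their times. For each
$u\ne v$ on them, keep one earliest arc entering $u$. With waiting arcs, these
lead from the root to all the sinks, at cost at most $2Z^*$. This proves the
claim.

Repeatedly add an approximately best junction tree for the pairs not yet served.
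The total cost is at most
\[
\sum_{r'=1}^{r}O\bigl(r^{\varepsilon/2}Z^*/\sqrt{r'}\bigr)
=O\bigl(r^{(1+\varepsilon)/2}Z^*\bigr).
\]
Theorem~\ref{t:aaf} and Lemma~\ref{l:relax} finish the proof.
\end{proof}

\section{Hardness in Three and Higher Dimensions}\label{s:hard}
The Strongish Planted Clique Hypothesis \cite{mrs} asserts that detecting a
planted clique in a random graph on $N$ vertices needs time $N^{\Omega(\log N)}$.
We use the following form. There are $\delta\in(0,1/2)$ and $\eta>0$ such that no
algorithm with running time $O(N^{\eta\log_2N})$ distinguishes, with error
probability $o(1)$, the random graph $\mathcal G(N,1/2)$ from the same graph with
a clique added on $\lceil N^\delta\rceil$ random vertices.

\begin{theorem}\label{t:hard}
Fix $k\ge3$. No polynomial time algorithm approximates the total arrival time on
obstacle-free $k$ dimensional grids within
\begin{itemize}
\item[(i)] any constant factor, unless $\mathrm P=\mathrm{NP}$;
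\item[(ii)] a factor $2^{\log^{1-\varepsilon}|V|}$ for a fixed $\varepsilon>0$,
unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$;
\item[(iii)] a factor $o(\sqrt r)$, unless the Strongish Planted Clique
Hypothesis fails.
\end{itemize}
\end{theorem}

\subsection{Valves and Tolls}
An instance of \textsc{Min-Rep} is a bipartite graph whose vertices, the
\emph{labels}, are partitioned on each side into groups. It comes with a list of
\emph{demands}. Each demand is a left group and a right group joined by at least
one edge. A \emph{cover} is a set of labels that, for every demand, contains both
ends of an edge between its two groups. The task is to find a smallest cover.

Our reduction rests on one observation. Passing a line of $w$ parked robots at
time $t$ costs about $wt$. Such a line at the entrance of a long corridor is cheap
for a robot that enters the corridor, and expensive for one that comes from the
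far end. It thus acts as a valve.

\begin{proposition}\label{p:reduction}
Fix $k\ge3$. From a \textsc{Min-Rep} instance with $r$ demands, one can compute in
polynomial time a grid instance with $r$ active robots and a number $U$ with the
following properties. A cover $S$ gives a plan of cost $O(|S|U)$. Conversely, from
a plan of cost $c$ one can compute a cover of size $O(c/U)$.
\end{proposition}
\begin{proof}
\emph{The network.} Define a digraph $J$ with nodes $s_e,t_e$ for each demand $e$
and $z^-,z^+$ for each label $z$. The arc $z^-\to z^+$ is a \emph{toll}, of level
$1$ for a left label and level $2$ for a right label. The other arcs are
\emph{valves}:
\begin{itemize}
\item level $0$: $s_e\to a^-$, for each $a$ in the left group of $e$;
\item level $1$: $a^+\to b^-$, for each edge $ab$;
\item level $2$: $b^+\to t_e$, for each $b$ in the right group of $e$.
\end{itemize}
Let $n$ be the total number of nodes and arcs. Number the nodes and the arcs
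separately, starting from $1$. Put
\[
\mu=200n^{13},\qquad\Lambda_i=n^{3i+2}\mu\quad(0\le i\le3),\qquad U=n^{12}\mu .
\]

\emph{The layout.} We use three coordinates, starting from $0$, and call the third
the height. Any further sides have length $2$, and the layout lies in one
three dimensional layer. Node $x$ becomes the \emph{hall}
$\{(\mu x,y,0):0\le y\le n\mu\}$.

Arc number $j$, from $x$ to $x'$, becomes an \emph{arch}. The arch rises from
$(\mu x,\mu j,0)$ to a height $H$, runs straight to first coordinate $\mu x'$, and
descends to the hall of $x'$. Its \emph{gate} consists of the vertices of the
rising leg at heights $\mu/2+1,\dots,\mu/2+w$. The parameters are
\[
(H,w)=\begin{cases}
(\mu,\ U/\Lambda_i)&\text{for a toll of level }i,\\
(\Lambda_{i+1},\ U/(n\Lambda_i))&\text{for a valve of level }i.
\end{cases}
\]
Each $w$ is an integer and is at most $n^9$.

Let $G$ be a box of polynomial size that contains the layout. Park a robot on
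every gate vertex, and on every vertex outside the halls and arches. The active
robot of demand $e$ goes from the end $y=0$ of hall $s_e$ to the same end of hall
$t_e$.

\emph{From a cover to a plan.} Give each active robot a directed path of $J$ whose
two tolls belong to $S$. A robot crosses a gate by exchanging places with the
vacancy just beyond it. By (F1), this takes $O(w)$ moves and restores all parked
robots. All crossings of one gate disturb the same $O(w)$ parked robots.

Proceed in rounds $i=0,1,2,3$. In the first part of a round, the robots act one at
a time, taking each queue from its front. A robot walks through halls, through its
toll of level $i$ if $i\in\{1,2\}$, and through the gate of its valve of level
$i$. It then joins a queue on that rising leg whose front is at height $\mu$. In
round $3$ it walks to its goal instead. In the second part of rounds $0,1,2$, all
queues advance simultaneously until their fronts are one step from the next halls.

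The first part takes $O(n^2\mu)=O(\Lambda_0)$ moves, and the second takes
$O(\Lambda_{i+1})$. Hence all gates of level $i$ have been crossed by time
$O(\Lambda_i)$. Each toll used costs $O(U)$, and each of the at most $n$ valves
costs $O(U/n)$. The active robots themselves cost $O(n\Lambda_3)=O(U)$. The total
is $O(|S|U)$.

\emph{From a plan to a cover.} If $c\ge nU$, return all labels. Otherwise,
Lemma~\ref{l:relax} gives a path system of charge $Z\le c<nU$. A path that visits
$p$ vertices of parked robots forces $Z\ge p^2/2$. Thus $p<\sqrt{2nU}=\mu/10$, and
every path stays within distance $\mu/10$ of the halls and arches.

At heights up to $\mu/2$, this neighborhood splits into nonadjacent zones, one for
each node. At greater heights it splits into nonadjacent zones, one for each arc.
The zone of an arc touches only the zones of its two endpoints. So each path
induces a walk in $J$, which may use arcs in either direction.

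To traverse an arch, a path must reach height at least $0.9H$. It must also pass
every height of the gate within distance $\mu/10$ of the rising leg. All vertices
there hold parked robots. The path therefore visits at least $w$ goal vertices
that belong to this arch alone.

If a valve of level $i$ is traversed backward, these visits come after the path
has reached height $0.9\Lambda_{i+1}$. They contribute at least
\[
0.9\Lambda_{i+1}\cdot\frac{U}{n\Lambda_i}=0.9n^2U>nU
\]
to $Z$, which is impossible. So valves are traversed only forward. The walk from
$s_e$ to $t_e$ must then cross the tolls of two adjacent labels from the groups of
$e$. The labels of all crossed tolls form a cover.

A toll of level $i$ is reached only through an arch of height $\Lambda_i$, and
hence at a time at least $0.9\Lambda_i$. Each crossed toll thus contributes at
least $0.9U$ to $Z$, and the cover has at most $c/(0.9U)$ labels.
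\end{proof}

\subsection{The Lower Bounds}
\begin{proof}[Proof of Theorem~\ref{t:hard}]
\textsc{Min-Rep} is NP-hard to approximate within any constant. On instances of
size $n$, it has no polynomial time $2^{\log^{1-\varepsilon}n}$-approximation for
any fixed $\varepsilon>0$, unless
$\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$ \cite{kortsarz,raz}.
Since $|V|=n^{O(1)}$, Proposition~\ref{p:reduction} gives (i) and (ii).

For (iii), fix integers $g$ and $\kappa$, and let a graph on $N$ vertices be given.
Split its vertices into $2\kappa$ nearly equal parts, $\kappa$ on the left and
$\kappa$ on the right. Put $\ell=\lceil(\log_2N)/g\rceil$. The $\ell$-subsets of
each part form one group of labels. A left and a right label are adjacent if all
$\ell^2$ pairs between them are edges. All $r=\kappa^2$ pairs of a left and a right
group are demands. If some demand has no edge, we answer that no clique was
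planted.

With a planted clique, every part contains $\ell$ clique vertices with probability
$1-o(1)$. There is then a cover of size $2\kappa$. Without one, different demands
involve disjoint sets of vertex pairs. A union bound over the labels of a cover,
and over the two labels serving each demand, shows that a cover of size at most
$s=\lfloor\kappa^2/(2g)\rfloor$ exists with probability at most
\[
N^{\ell s}\,s^{2\kappa^2}\,2^{-\kappa^2\ell^2}
\le s^{2\kappa^2}\,2^{-\kappa^2\ell^2/2}=o(1)\qquad(N\to\infty).
\]

By Proposition~\ref{p:reduction}, an $o(\sqrt r)$-approximation would find a cover
of size $o(\kappa^2)$ in the planted case. For any $g$, a large enough constant
$\kappa$ makes this size at most $s$, so the two cases are distinguished. The
running time is $N^{O(\ell)}=N^{O((\log N)/g)}$, where the constant in the exponent
is independent of $g$ and $\kappa$. Taking $g$ large contradicts the hypothesis.
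\end{proof}

\section{Discussion}\label{s:discussion}
We close with one consequence and the main questions left open.

\emph{Layouts with lanes}. Suppose that every active robot has a path of length at
most $\beta\,d(s_i,g_i)$ that avoids the goals of the other robots after leaving
its start. Breadth-first search finds such paths, and their charge is
$\sum_iT_i\le\beta\,\OPT$. By Theorem~\ref{t:aaf}, \aaf is then an
$O(\beta\log^5r)$-approximation in every fixed dimension, however narrow or
congested the lanes are.

\emph{Two dimensions}. The arches of Section~\ref{s:hard} need a third dimension to
pass over one another. In the plane, the earlier of two robots at a crossing can
always follow the later one, and we know of no way to prevent this. The
approximability of the planar case remains open. Theorem~\ref{t:aaf} reduces it, up
to a polylogarithmic factor, to minimizing the charge, a problem with no collision
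constraints.

\emph{The exact cost of collisions}. For $k=2$, the worst ratio $\OPT/Z^*$ lies
between $\Omega(\log r)$ and $O(\log^5r)$. In the upper bound, three logarithms come
from \gar and two from the checkpoints. We have not tried to reduce the hidden
constants, which are large and grow with $k$.

\end{document}
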